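# CONVEX PROGRAMMING — HUARD'S DUAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

**A short proof of a corrected convergence theorem, and a counterexample to the original**

## ABSTRACT

Huard [1] solves a concave program by minimizing its dual function along gradient steps that stop at the boundary of the nonnegative orthant. His main result asserts convergence to the optimum under three assumptions: the maximizer of the Lagrangian is continuous, the dual minimum is attained, and the dual function has bounded second derivatives.

That result cannot be proved at full strength, because it is false. We give an infinitely differentiable, strongly concave counterexample with three linear constraints. It follows the zigzag pattern of an example of Wolfe [2], whose second derivatives are unbounded.

Under Huard's three assumptions we derive a corrected theorem from one monotone quantity. His iterates always converge. Their limit is optimal if there are at most two constraints, or if at most one constraint is degenerate at the limit. It is optimal without either restriction if his direction is replaced by the gradient projection direction at infinitely many steps, however sparse. His Theorems 1–3, including the duality theorem, are proved as stated.

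## I. Definitions and Properties

We keep the notation of [1] and its numbering of problems, assumptions and Theorems 1–3. The functions $\phi_0,\phi_1,\dots,\phi_m$ are concave and continuously differentiable on $\mathbb R^n$. We write $\phi=(\phi_1,\dots,\phi_m)$, and $e_i$ for the $i$-th unit vector.

**PROBLEM 1:** Maximize $\phi_0(x)$ under the constraints $\phi(x)\ge 0$.

**PROBLEM 3:** For a fixed $\pi\ge0$, maximize $\psi(x,\pi)=\phi_0(x)+\pi\cdot\phi(x)$ over all $x$.

**Assumption 1:** For every $\pi\ge0$, Problem 3 has a solution $z(\pi)$, and the map $z$ is continuous.

The dual function is $\theta(\pi)=\psi(z(\pi),\pi)$. For $p,\pi\ge0$, the inequality $\theta(p)\ge\psi(z(\pi),p)$ reads

$$\theta(p)-\theta(\pi)\ \ge\ (p-\pi)\cdot\phi(z(\pi)). \tag{1}$$

**THEOREM 1:** Under Assumption 1, $\theta$ is differentiable relative to the orthant, with gradient $\phi(z(\pi))$.

**PROOF:** Exchange $p$ and $\pi$ in (1). This shows that the two sides of (1) differ by at most $(p-\pi)\cdot[\phi(z(p))-\phi(z(\pi))]$, which is $o(|p-\pi|)$ as $p\to\pi$. ∎

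**THEOREM 2:** Under Assumption 1, $\theta$ is convex.

**PROOF:** It is the maximum of the affine functions $\psi(x,\cdot)$. ∎

**PROBLEM 2:** Minimize $\theta(\pi)$ over $\pi\ge0$.

**Assumption 2:** Problem 2 has a solution $\hat\pi$.

**THEOREM 3:** Under Assumptions 1 and 2, for any solution $\hat\pi$ of Problem 2, the point $\hat x=z(\hat\pi)$ solves Problem 1 and $\phi_0(\hat x)=\theta(\hat\pi)$.

**PROOF:** Minimality and Theorem 1 give $(p-\hat\pi)\cdot\phi(\hat x)\ge0$ for all $p\ge0$. The choices $p=\hat\pi+e_i$ show that $\hat x$ is feasible, and $p=0$ gives $\hat\pi\cdot\phi(\hat x)\le0$. Hence every feasible $x$ satisfies

$$\phi_0(x)\le\psi(x,\hat\pi)\le\theta(\hat\pi)\le\phi_0(\hat x),$$

with equality throughout at $x=\hat x$. ∎

## II. The Algorithm

Fix $h>0$ and a starting point $\pi^0\ge0$. Within one step we write $\pi=\pi^k$ and $\phi=\phi(z(\pi^k))$, and we drop the index $k$ elsewhere too.

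① Form Huard's direction

$$g_i=-\phi_i\ \text{ if }\pi_i>0,\qquad g_i=\max\{-\phi_i,\,0\}\ \text{ if }\pi_i=0, \tag{H}$$

or the clipped direction

$$g_i=\max\{-\phi_i,\ -\pi_i/h\}. \tag{C}$$

Stop if $g=0$.

② Let $\lambda'$ be the largest $t\le h$ with $\pi+tg\ge0$. It is positive, since $g_i\ge0$ whenever $\pi_i=0$.

③ Put $q(t)=\theta(\pi)-\theta(\pi+tg)$. Let $\mu$ be the first of $\lambda',\lambda'/2,\lambda'/4,\dots$ with $q(\mu)>0$. Let $\lambda$ be whichever of $\mu$ and $\mu/2$ gives the larger $q$, breaking ties arbitrarily.

④ Set $\pi^{k+1}=\pi+\lambda g$ and return to ①.

The algorithm of [1] uses (H) at every step. Direction (C) is the correction. It always gives $\lambda'=h$, and it coincides with (H) whenever (H) gives $\lambda'=h$. So it alters only the steps that the boundary would have shortened.

**REMARK:** Formula (8) of [1] appears without the minus sign in (H). The sign is needed for descent and is used in formulas (18), (26) and (27) there. The constant $h$ and the final halving in ③ are the rules that [1] adopts for its convergence proof.

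## III. Convergence

**Assumption 3:** The second derivative of $\theta$ along every unit direction is at most $D$.

We use this only through Taylor's inequality

$$\theta(p)-\theta(\pi)\le(p-\pi)\cdot\phi(z(\pi))+\tfrac D2|p-\pi|^2\qquad(p,\pi\ge0). \tag{2}$$

The algorithm does not involve $D$, so we enlarge $D$ if necessary to have $hD\ge1$. Call an index $i$ *degenerate* at $\pi$ if $\pi_i=\phi_i(z(\pi))=0$. Define

$$E_k(p)=|\pi^k-p|^2+8h^2D\,[\theta(\pi^k)-\theta(p)].$$

**THEOREM 4:** Let Assumptions 1–3 hold, and let each step use either (H) or (C). If the algorithm stops, it does so at a solution of Problem 2. Otherwise $\pi^k$ tends to a limit $\bar\pi$, and for $k\ge1$

$$\theta(\pi^k)-\theta(\hat\pi)\le\frac{E_0(\hat\pi)}{2(\lambda_0+\dots+\lambda_{k-1})}. \tag{3}$$

In each of the following cases, $\bar\pi$ solves Problem 2 and $z(\pi^k)$ tends to a solution of Problem 1:

- (a) $\lambda'_k$ does not tend to $0$, as happens whenever (C) is used infinitely often;
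- (b) at most one index is degenerate at $\bar\pi$;
- (c) $m\le2$.

**PROOF:** *One step.* For either direction and each $i$, we have $g_i+\phi_i=0$, or else $g_i+\phi_i>0$ and $\pi_i+hg_i=0$. Therefore

$$(g+\phi)\cdot(p-\pi-hg)\ge0\qquad\text{for all }p\ge0.$$

Put $\sigma=-\phi\cdot g$. Together with (1), this gives

$$\theta(\pi)-\theta(p)\le\phi\cdot(\pi-p)\le g\cdot(p-\pi)+h(\sigma-|g|^2). \tag{4}$$

If $g=0$, then (4) says that $\pi$ is optimal. Otherwise, taking $p=\pi$ gives $\sigma\ge|g|^2>0$. By (1) and (2),

$$\sigma t\,(1-Dt/2)\le q(t)\le\sigma t\qquad(0\le t\le\lambda'). \tag{5}$$

Every trial below $2/D$ thus succeeds, so ③ terminates with $\mu\ge\min\{\lambda',1/D\}$. If $\lambda'<1/D$, then (5) also gives $q(\lambda')>\sigma\lambda'/2\ge q(\lambda'/2)$. Hence

$$\lambda\ge\tfrac12\min\{\lambda',1/D\},\qquad\text{and}\qquad\lambda=\lambda'\ \text{ if }\lambda'<1/D. \tag{6}$$

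The function $q$ is concave, and so is nonnegative on $[0,\mu]$. Take $s=\mu/(hD)$, which is at most $\min\{\mu,1/D\}$. Then

$$q(\lambda)\ge q(\mu/2)\ge\tfrac12q(s)+\tfrac12q(\mu-s)\ge\frac{\sigma s}4\ge\frac{\sigma\lambda}{4hD}. \tag{7}$$

Now use (4) with $\lambda\le h$, and then (7):

$$
\begin{aligned}
|\pi+\lambda g-p|^2-|\pi-p|^2&=-2\lambda\,g\cdot(p-\pi)+\lambda^2|g|^2\\
&\le-2\lambda[\theta(\pi)-\theta(p)]+2h\lambda\sigma\\
&\le-2\lambda[\theta(\pi)-\theta(p)]+8h^2D\,q(\lambda).
\end{aligned}
$$

In other words,

$$E_{k+1}(p)\le E_k(p)-2\lambda_k[\theta(\pi^k)-\theta(p)]\qquad\text{for all }p\ge0. \tag{8}$$

*The sequence.* The values $\theta(\pi^k)$ decrease. If $\theta(p)$ is at most all of them, then $E_k(p)$ is nonincreasing by (8), and $E_k(p)\ge|\pi^k-p|^2$.

Take first $p=\hat\pi$. This shows that the sequence is bounded, and summing (8) gives (3). Take next for $p$ a cluster point $\bar\pi$. Then $E_k(\bar\pi)$ is nonincreasing and tends to $0$ along a subsequence, so $\pi^k\to\bar\pi$.

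*The limit.* Suppose that $\bar\pi$ is not optimal. Then $\sum\lambda_k<\infty$ by (3), so $\lambda'_k\to0$ by (6). This excludes (a).

From some step on, $\lambda_k=\lambda'_k<h$ by (6), so each step sends a positive coordinate to zero. No coordinate can be sent to zero at two consecutive steps, so at least two coordinates are sent to zero infinitely often. Each of them falls infinitely often, which requires $\phi_i>0$, and rises infinitely often, which requires $\phi_i<0$. By continuity both indices are degenerate at $\bar\pi$. This excludes (b).

If $m\le2$, it follows that $\phi(z(\bar\pi))=0$, and (1) makes $\bar\pi$ optimal after all. This excludes (c).

So $\bar\pi$ is optimal in all three cases. Then $z(\pi^k)\to z(\bar\pi)$, which solves Problem 1 by Theorem 3. ∎

If (C) is used at every step, (3) and (6) give $\theta(\pi^k)-\theta(\hat\pi)\le DE_0(\hat\pi)/k$.

Section III of [1] asserts that $\theta(\pi^k)\to\theta(\hat\pi)$ for direction (H) under Assumptions 1–3 alone. By Theorem 4, a counterexample needs at least three constraints and two degenerate indices. These numbers suffice.

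**THEOREM 5:** There is an instance of Problem 1 with $m=n=3$, $\phi(x)=x$ and $\phi_0$ infinitely differentiable and strongly concave, which satisfies Assumptions 1–3 and has optimal value $0$, with the following property. For every $h>0$ there is a starting point from which the algorithm, using (H) throughout, gives $\theta(\pi^k)\to\frac12$, while $z(\pi^k)$ tends to an infeasible point.

**PROOF:** We choose the path first and then fit the function to it.

*The path.* Let $u^k=2^{-k^2}e_1$ for odd $k$ and $u^k=2^{-k^2}e_2$ for even $k$. Put

$$\pi^k=u^k+(1-2^{-k})e_3,\qquad\lambda_k=\frac1{2^{k+1}+2},$$

$$z^k=\frac{\pi^k-\pi^{k+1}}{\lambda_k}=\frac{u^k-u^{k+1}}{\lambda_k}-(1+2^{-k})e_3. \tag{9}$$

Then $\pi^k\to e_3$ and $z^k\to-e_3$. The vector $b^k=\pi^k-z^k-2e_3$ has third coordinate zero, so $|b^k|=O(2^{k-k^2})$.

*The function.* Fix a $C^\infty$ function $\chi$ on $\mathbb R^3$ that equals $1$ near the origin and vanishes outside the ball of radius $1/4$. Let $\phi_0=-F$, where

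$$F(x)=\tfrac12|x|^2+2x_3+\sum_{k\ge K}\chi\big(2^k(x-z^k)\big)\;b^k\cdot(x-z^k).$$

The derivatives of order $r$ of the $k$-th term are $O(2^{rk-k^2})$, uniformly in $x$. These bounds are summable for every $r$. Hence $F$ is $C^\infty$, and we may fix $K$ so large that $\frac12I\preceq\nabla^2F\preceq2I$ everywhere.

The $k$-th term is supported in the slab

$$\tfrac34\,2^{-k}\le-1-x_3\le\tfrac54\,2^{-k}.$$

These slabs are pairwise disjoint and lie in $\{x_3<-1\}$. Consequently

$$\nabla F(z^k)=z^k+2e_3+b^k=\pi^k,\qquad F(x)=\tfrac12|x|^2+2x_3\ \text{ for }x_3\ge-1. \tag{10}$$

*The assumptions.* Problem 3 maximizes the strongly concave function $\pi\cdot x-F(x)$. Its unique solution $z(\pi)$ is determined by $\nabla F(z)=\pi$, and it is smooth by the inverse function theorem. This gives Assumption 1.

Since $\nabla\theta=z$, we have $\nabla^2\theta=(\nabla^2F(z))^{-1}\preceq2I$. This gives Assumption 3, with $D=\max\{2,1/h\}$.

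By (10), $z(2e_3)=0$. So $\hat\pi=2e_3$ minimizes $\theta$, with $\theta(\hat\pi)=0$. This gives Assumption 2 and, by Theorem 3, the optimal value.

*The run.* Start at $\pi^{k_0}$, where $k_0\ge K$ and $\lambda_{k_0}<1/D$. At $\pi^k$ we have $\phi=z^k$ by (10). By (9), the coordinate carrying $u^k$ has $\phi_i=\pi_i^k/\lambda_k>0$, and the other two have $\phi_i<0$.

Thus (H) gives $g=-z^k$, and ② gives $\lambda'=\lambda_k$. By (6) this step is taken in full, and it leads to $\pi^k-\lambda_kz^k=\pi^{k+1}$. The algorithm therefore follows the chosen path. Along it $z(\pi^k)\to-e_3$, which is infeasible, and

$$\theta(\pi^k)=\pi^k\cdot z^k-F(z^k)\ \longrightarrow\ -1-F(-e_3)=\tfrac12.\qquad∎$$

## IV. Remarks

**1) The gap in the original proof.** Formula (28) of [1] claims that $-g_i\le D\pi_i$ for a coordinate that repeatedly blocks the step. This would follow from Assumption 3 if the sign change of $\phi_i$ were caused by the motion of $\pi_i$ alone. But the other coordinates move too. In Theorem 5 the ratio $-g_i/\pi_i$ equals $1/\lambda_k$, which is unbounded. Direction (C) enforces the missing inequality, with $1/h$ in place of $D$.

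**2) On the line search.** Theorem 5 does not depend on the details of ③. In the example $q'(t)\ge(1-2t)|g|^2>0$ on $[0,\lambda']$. Exact minimization on the feasible segment therefore produces the same path, and so does accepting a successful first trial without the extra halving.

**3) Earlier work.** The arguments of Section I are standard. Theorem 1 is an envelope theorem of the kind found in Danskin [3], and the last line of the proof of Theorem 3 is the usual Lagrangian sufficiency argument. Unlike the proof in [1], they do not require $z$ to be differentiable.

Direction (C) points from $\pi$ to the projection of $\pi-h\phi$ on the orthant. It is the gradient projection direction of Goldstein [4] and Levitin and Polyak [5], applied to multipliers earlier by Uzawa [6]. Securing convergence by an occasional safe step is Zangwill's idea of spacer steps [7].

The pattern in Theorem 5, where two coordinates block in turn while a third stalls, comes from Wolfe's example $\frac43(\pi_1^2-\pi_1\pi_2+\pi_2^2)^{3/4}-\pi_3$ [2]. That function violates Assumption 3, so it does not refute [1]. Fitting a smooth convex function to prescribed iterates is also a known technique; see Bolte and Pauwels [8] and, for a flat perturbation of a quadratic, Xu and Hu [9].

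We know of no earlier statement of Theorem 5. Positive convergence results for methods of this type appear in [2] and in Huard's later paper [10]. We did not have those two texts at hand, and we claim no priority for cases (b) and (c) of Theorem 4.

**4) What has been simplified.** The idea of bounding the growth of $|\pi^k-\hat\pi|^2$ by the decrease of $\theta$ is already in [1]. The decrease estimates are stated there without proof; here they are the single line (7).

The closest correct proofs we know are those of Iusem [11] and Bonettini and Prato [12], for direction (C) with an Armijo search. For that direction, the first inequality in the display before (8) is formula (21) of [12]. That paper reaches convergence through a summability lemma, a separate theorem on stationarity of cluster points, and an estimate of tails of series. Here the error term is absorbed into $E_k$, a potential of the type surveyed by Bansal and Gupta [13], and (8) replaces all three. The same inequality covers Huard's truncated steps and his own line search.

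This comparison holds under Assumption 3, which the convergence theorem of [12] does not need. We claim no simplification of the known analysis of fixed-step gradient projection.
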